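\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}\newcommand{\ind}{\mathds{1}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
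\newcommand{\LWE}{\mathrm{LWE}}\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\Enc}{\mathrm{Enc}}

\title{Learning Adelic Neural Networks:\\ One Prime Is Easy, Two Places Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adelic neural networks combine real and $p$-adic coordinates. They are universal approximators, but it was not known when they can be trained. We prove a dichotomy for distribution-free learning. If all gates lie at one prime, every network of fixed size built from affine maps, products and ball indicators can be learnt in time polynomial in the dimension $d$ and in the number $B$ of digits of precision. For an arbitrary function of $k$ affine gates, a deterministic algorithm makes at most $4kB\binom{d+k}{k}$ mistakes, and the exponent $k$ is optimal for polynomial-time learners if learning parity with noise is hard. If the gates lie at any two distinct places of $\Q$, four gates already require superpolynomial time, assuming that learning with errors needs time $2^{n^c}$ for some $c>1/2$. On $\R\times\Q_2$ two gates suffice: the exclusive or of one majority and one parity is hard to learn. The algorithm compares two ultrametric norms. The lower bound splits lattice decryption between two places, each of which pays only the square root of the degree.
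\end{abstract}

\section{Introduction}

A real threshold neuron tells on which side of a hyperplane its input lies. A $p$-adic neuron tests a congruence. \citet{guigon} bring the two together in one architecture, in which indicators of $p$-adic balls route the input to real or $p$-adic experts, and prove that it is a universal approximator. They leave open how such a model can be trained and how much data it needs. We study these questions when the router is itself learnt, so that each ball indicator is applied to an unknown affine or polynomial function of the input.

\paragraph{Training, and why it is difficult.}
When a model with several gates makes an error, the label does not say which gate is to blame. Over $\R$ this obstacle has stood for more than thirty years: it is not known whether the intersection of two halfspaces can be learnt in polynomial time under every distribution \citep{alman,diakonikolas}. Over $\Q_p$ the losses are also locally constant, and existing methods are searches or descent procedures with no polynomial guarantee for gated networks. We show that the obstacle disappears at a single prime, and that it becomes a cryptographic barrier as soon as a second completion of $\Q$ is added.

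\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Polynomial-time learning at one prime (Theorem~\ref{thm:main}(i)).} Any Boolean function of a fixed number of $p$-adic gates can be learnt online, hence under every distribution, in time polynomial in the dimension and the number of digits.
\item \textbf{Hardness at any two places (Theorem~\ref{thm:main}(ii)).} Under subexponential hardness of learning with errors (LWE), functions of four gates at two places cannot be learnt in polynomial time, whatever hypotheses the learner uses. Neither can the exclusive or of a majority and a parity (Corollary~\ref{cor:xormaj}). To our knowledge, these are the first lower bounds from LWE for a constant number of threshold and fixed-modulus gates.
\item \textbf{Trainable architectures (Section~\ref{sec:architecture}).} The algorithm extends to regression, to deep $p$-adic networks, and to $p$-adically routed real experts with exact labels. Under standard assumptions, its sample exponent is optimal and its doubly exponential dependence on the size of a deep network is necessary.
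\end{itemize}

\section{Background}\label{sec:background}

\paragraph{Places.}
The places of $\Q$ are $\infty$, with completion $\R$, and the primes $p$, with completion $\Q_p$. We write $\norm{\cdot}_p$ for the max norm on $\Q_p^N$. Its non-zero values lie in $p^{\Z}$. A \emph{norm} on $\Q_p^N$ always satisfies $\nu(\lambda\bu)=\abs{\lambda}_p\nu(\bu)$ and $\nu(\bu+\bu')\le\max(\nu(\bu),\nu(\bu'))$.

\paragraph{Learning.}
An \emph{online} learner receives an arbitrary sequence of inputs and predicts each label before seeing it. A \emph{PAC} learner receives independent examples from an arbitrary distribution, labelled by the target. With probability $9/10$ it must return a hypothesis of error at most $1/10$. The hypothesis may have any form, and the time to evaluate it counts as running time. An efficient online learner making at most $T$ mistakes gives an efficient learner that reaches error $\varepsilon$ with probability $1-\delta$ from $O((T+\log(1/\delta))/\varepsilon)$ examples \citep{littlestone}.

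\paragraph{Hardness assumptions.}
Let $q$ be the power of two in $[n^2,2n^2)$ and let $\bs\in(\Z/q)^n$ be uniform. An LWE sample is $(\ba,\ip{\ba}{\bs}+e\bmod q)$, where $\ba$ is uniform and $e$ is a centred Gaussian of variance $n$ rounded to the nearest integer. Note that $\Pr(\abs e>n)\le2\exp(-n/2)$. For $0<c<1$, the assumption $\LWE(c)$ is:
\begin{quote}
No randomised algorithm running in time $2^{O(n^c)}$ distinguishes a stream of LWE samples from a uniform stream with advantage $1/4$ for all large $n$.
\end{quote}
The best known attacks take time $2^{\Omega(n)}$. The assumption follows from the corresponding quantum hardness of approximating worst-case lattice problems within polynomial factors \citep{regev,prs}.

We use learning parity with noise only to show that an exponent is optimal. The assumption $\LPN_p$ says that, for every $\delta<1$, no polynomial-time algorithm distinguishes samples $(\ba,\ip{\ba}{\bs}+e)\in\F_p^{n+1}$ from uniform ones with inverse polynomial advantage. Here $\bs$ and $\ba$ are uniform, and $e$ is uniform with probability $n^{-\delta}$ and zero otherwise.

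\paragraph{Training over $\Q_p$.}
\citet{martins} trains one linear gate by a search whose cost is exponential in $d$. \citet{mihara} reduces the training of character networks to polynomial feasibility, and proves that several $p$-adic losses are NP-hard to minimise on arbitrary data \citep{miharanp}. \citet{salazar} introduce gradient descent on products of Berkovich lines and leave deep architectures open. A single lattice can be learnt by a closure algorithm \citep{hsw}. For $k$ scalar gates modulo $p^B$ on Boolean inputs, the classical representation by polynomials over $\F_p$ costs $d^{O(kp^B)}$, which is doubly exponential in $B$.

\paragraph{Learning few gates.}
Functions of $k$ real halfspaces can be learnt in time $2^{\sqrt d(\log d)^{O(k)}}$ \citep{alman}. Published superpolynomial lower bounds concern targets of growing size \citep{ks,dv,tiegel,vardi}. For a constant number of mixed gates, hardness has so far been \emph{assumed}, in the form of the XOR-MAJ generator \citep{al} or of the weak pseudorandom functions with alternating moduli of \citet{boneh}. \citet{chen} attack prime-power moduli and leave open a reduction from LWE for constant moduli. Their inputs are uniform and ours are not, so we do not settle that question.

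\paragraph{Borrowed ideas.}
Our algorithm linearises products of gates, as in \citet{ag}, and measures progress by a determinant, as in the barycentric spanners of \citet{ak}. Deriving hardness of learning from decryption goes back to \citet{kv}, and for lattices to \citet{ks}. The square-root saving from coprime moduli is due to \citet{bbr}. We combine it with modulus switching \citep{blprs} and with separate rounding of additive shares \citep{dhrw}.

\section{Notations}\label{sec:notations}

An input has one block at each place in use: $\bx\in\R^d$ at $\infty$ and $\bz\in\Z_p^d$ at a prime $p$. Real blocks are given as integer vectors in binary, and $p$-adic blocks by their digits. Throughout, $d,k,B\ge1$. An index of notation is in Appendix~\ref{app:index}.

\begin{definition}[Gates]
A \emph{gate at $p$} is a map $G(\bz)=\ind_{\Z_p^r}(P(\bz))$, where $P\colon\Z_p^d\to\Q_p^r$ is a polynomial map and $r$ is arbitrary. Its \emph{degree} is that of $P$. It has \emph{precision} $B$ if the coefficients of $P$ lie in $p^{-B}\Z_p$. It is \emph{affine} if $\deg P\le1$ and \emph{scalar} if $r=1$. A \emph{gate at $\infty$} is the indicator of a halfspace $\ip{\bw}{\bx}+b\ge0$; it counts as scalar and affine.
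\end{definition}

The ball indicators of \citet{guigon} are the case $P(\bz)=p^{-s}(\bz-\mathbf c)$. A gate of precision $B$ depends only on $\bz\bmod p^B$.

\begin{definition}[Classifiers]
A \emph{classifier with $k$ gates} is a map $g(G_1,\dots,G_k)$, where $g\colon\{0,1\}^k\to\{0,1\}$ is arbitrary. Its \emph{total degree} is the sum of the degrees of its gates.
\end{definition}

The learner knows the places and bounds on the size parameters. It knows neither $g$ nor the gates.

\section{Learning dichotomy}\label{sec:results}

We state the main result, then establish the intermediate results from which it follows.

\begin{theorem}[One prime against two places]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $p$ be a prime and $N=\binom{d+\Delta}{\Delta}$. A deterministic online algorithm learns the classifiers with $k$ gates at $p$, of precision $B$ and total degree at most $\Delta$, with at most
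\[ 4kBN \]
mistakes. Its time per example is polynomial in $k$, $B$, $N$ and $\log p$.
\item Assume $\LWE(c)$ with $1/2<c<1$. Let $v\ne v'$ be any two places and let $1\le\gamma<2c$. No algorithm running in time $\exp((\log d)^\gamma)$ PAC learns the classifiers with two scalar affine gates at $v$ and two at $v'$. This holds with precision $1$, real weights in $\{0,1\}$, and integer inputs bounded by $d$. For $\{v,v'\}=\{\infty,2\}$, it holds already for the exclusive or of one gate at each place.
\end{enumerate}
Consequently, under the same assumption, let $S$ be a finite set of places containing a prime. Classifiers with $k$ affine gates at places of $S$ are PAC learnable in polynomial time for every fixed $k$ if and only if $S$ has one element.
\end{theorem}

\subsection{One prime}

Let $\rho=p^{-1/2}$. We first learn which of two unknown norms is the larger.

\begin{proposition}[Comparing norms]\label{prop:norms}
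Let $H\in\N$, and let $\nu_0,\nu_1$ be norms on $\Q_p^N$ with $\norm{\cdot}_p\le\nu_y\le p^H\norm{\cdot}_p$ for $y=0,1$. Suppose that every example $(\bu,y)$ satisfies
\[ \bu\in\Z^N,\qquad\norm{\bu}_p=1,\qquad\nu_{1-y}(\bu)\le\rho\,\nu_y(\bu). \]
Then a deterministic online algorithm makes at most $4NH$ mistakes. Its time per example is polynomial in $N$, $H$, $\log p$ and the bit length of the examples.
\end{proposition}

\begin{proof}
A \emph{frame} is a basis $\bb_1,\dots,\bb_N$ together with radii $r_1,\dots,r_N\in p^{\Z/2}$. It defines the norm
\[ \mu\Big(\sum_ic_i\bb_i\Big)=\max_ir_i\abs{c_i}_p. \]
It \emph{dominates} $\nu$ if $\nu(\bb_i)\le r_i$ for all $i$. In that case $\nu\le\mu$, by the ultrametric inequality. To \emph{shrink} a frame at $\bu=\sum_ic_i\bb_i\ne0$, choose $i$ with $r_i\abs{c_i}_p=\mu(\bu)$ and replace $(\bb_i,r_i)$ by $(\bu,\rho\mu(\bu))$. Since $c_i\ne0$, the result is a frame.

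The algorithm keeps two frames, with norms $\mu_0$ and $\mu_1$. Both start as the standard basis with all radii $p^H$. It predicts $1$ exactly when $\mu_1(\bu)\ge\mu_0(\bu)$. After a mistake on $(\bu,y)$, it shrinks frame $1-y$ at $\bu$.

We claim that frame $y$ always dominates $\nu_y$. This holds initially. At a mistake on $(\bu,y)$ we have $\mu_y(\bu)\le\mu_{1-y}(\bu)$, so
\[ \nu_{1-y}(\bu)\le\rho\,\nu_y(\bu)\le\rho\,\mu_y(\bu)\le\rho\,\mu_{1-y}(\bu). \]
The right-hand side is the new radius, which proves the claim.

For each frame, consider
\[ \Phi=\frac{r_1\cdots r_N}{\abs{\det(\bb_1,\dots,\bb_N)}_p}. \]
Initially $\Phi=p^{NH}$. Shrinking multiplies the numerator by $\rho\abs{c_i}_p$ and the denominator by $\abs{c_i}_p$, so it multiplies $\Phi$ by $\rho$. All basis vectors are integral of max norm $1$, so the denominator is at most $1$, and domination gives $r_i\ge1$. Hence $\Phi\ge1$, and each frame is shrunk at most $2NH$ times.

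Every basis vector is a standard basis vector or an example, and every radius lies in $[1,p^{NH}]$. A step therefore amounts to solving two rational linear systems of polynomial size.
\end{proof}

Because $\norm{\cdot}_p$ takes discrete values, every gate has a multiplicative margin. Because products of such norms are norms of tensor products, this margin survives any combination of gates.

\begin{lemma}[Classifiers compare norms]\label{lem:lift}
Let $f$ be a classifier as in Theorem~\ref{thm:main}(i). Let $\varphi(\bz)\in\Z_p^N$ list the monomials of degree at most $\Delta$. There are norms with $\norm{\cdot}_p\le\nu_0,\nu_1\le p^{kB}\norm{\cdot}_p$ such that, for all $\bz\in\Z_p^d$ and $y=f(\bz)$,
\[ \nu_{1-y}(\varphi(\bz))\le\rho\,\nu_y(\varphi(\bz)). \]
\end{lemma}

\begin{proof}
Write $f=g(G_1,\dots,G_k)$, with $G_j$ defined by $P_j$. For $\tau\in\{0,1\}^k$ with $\abs\tau$ ones, set
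\[ \omega_\tau(\bz)=p^{\abs\tau/2}\prod_{j:\,\tau_j=0}\norm{P_j(\bz)}_p. \]
Thus gate $j$ contributes the factor $p^{1/2}$ if $\tau_j=1$, and $\norm{P_j(\bz)}_p$ if $\tau_j=0$. Now $\norm{P_j(\bz)}_p\le1$ when $G_j(\bz)=1$, and $\norm{P_j(\bz)}_p\ge p$ when $G_j(\bz)=0$. In both cases, the factor for the wrong value of $\tau_j$ is at most $\rho$ times the factor for the right value, and the latter is at least $p^{1/2}$. With $\tau^*=(G_j(\bz))_j$, this gives
\begin{equation}\label{eq:gap}
\max\big(1,\omega_\tau(\bz)\big)\le\rho\,\omega_{\tau^*}(\bz)\qquad\text{for all }\tau\ne\tau^*.
\end{equation}

Form all products of one component of each $P_j$ with $\tau_j=0$, the empty product being $1$. These are polynomials of degree at most $\Delta$. Let $T_\tau$ be the matrix whose rows are their coefficient vectors. Then $\omega_\tau(\bz)=p^{\abs\tau/2}\norm{T_\tau\varphi(\bz)}_p$, and the entries of $T_\tau$ have absolute value at most $p^{(k-\abs\tau)B}$. Define
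\[ \nu_y(\bu)=\max\Big(\norm{\bu}_p,\ \max_{\tau:\,g(\tau)=y}p^{\abs\tau/2}\norm{T_\tau\bu}_p\Big), \]
omitting the inner maximum if it is empty. These are norms with the stated bounds. Since $\norm{\varphi(\bz)}_p=1$, the conclusion follows from \eqref{eq:gap}.
\end{proof}

\subsection{Two places}

Let $q$ be as in Section~\ref{sec:background} and $m=n\log_2q+1$. We shall see that an LWE sample hiding a bit $y$ can be written as a public vector $\bt\in\{0,\dots,q-1\}^m$ such that
\begin{equation}\label{eq:cipher}
\ip{\sigma}{\bt}\equiv y\,q/2+e\pmod q,\qquad\abs e\le n,
\end{equation}
where $\sigma\in\{0,1\}^m$ is secret and $\sigma_m=1$. Our aim is to recover $y$ from a constant number of bits, each given by a polynomial in $\sigma$ of degree $O(\sqrt m)$. Such polynomials have only $2^{O(\sqrt m\log m)}$ coefficients, far fewer than the time $2^{n^c}$ for which $y$ stays hidden.

\begin{lemma}[Low-degree tests]\label{lem:degree}
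Let $\alpha\in\N^m$, and let $\sigma$ range over $\{0,1\}^m$ (proof in Appendix~\ref{app:degree}).
\begin{enumerate}[label=(\roman*)]
\item If $Q$ is a power of $p$ and $h\colon\Z\to\{0,1\}$ is $Q$-periodic, then $h(\ip\sigma\alpha)$ is given by a polynomial in $\sigma$ over $\F_p$ of degree less than $Q$.
\item Let $R\ge\max(1,\sum_i\alpha_i)$ be an integer, and suppose that $h\colon\{0,\dots,R\}\to\{0,1\}$ changes value at most $D$ times. There is an explicit integer polynomial $\Pi$ of degree at most $D$ such that $1\le\abs{\Pi(\sigma)}\le(2R)^D$, and $\Pi(\sigma)>0$ exactly when $h(\ip\sigma\alpha)=1$.
\end{enumerate}
\end{lemma}

\begin{proposition}[Decryption by four gates]\label{prop:decrypt}
Fix places $v\ne v'$. For large $n$, there are a dimension $d=2^{O(\sqrt n\log^{3/2}n)}$ and a map $\Enc$, computable in time polynomial in $d$, from vectors $\bt$ to inputs at $v$ and $v'$, with the following property. For every $\sigma\in\{0,1\}^m$ with $\sigma_m=1$, there is a classifier $f_\sigma$ of the form in Theorem~\ref{thm:main}(ii) such that $f_\sigma(\Enc(\bt))=y$ whenever \eqref{eq:cipher} holds.
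\end{proposition}

\begin{proof}
\emph{The case $\R\times\Q_2$.} Let $Q$ be the power of two in $[\sqrt m,2\sqrt m)$ and let $w=q/Q$. For large $n$, $Q$ is even and $w$ is an integer larger than $2n$. Divide each entry with remainder: $\bt=w\alpha+\alpha'$ with $0\le\alpha'_i<w$. Set
\[ A=\ip\sigma\alpha,\qquad X=\ip\sigma{\alpha'}\in[0,mw],\qquad\widehat X=\lfloor X/w+1/2\rfloor. \]
Equation \eqref{eq:cipher} reads $wA+X\equiv w\,yQ/2+e\pmod{wQ}$. So $w$ divides $X-e$, and $\abs e<w/2$ gives $\widehat X=(X-e)/w$. Therefore
\[ A+\widehat X\equiv yQ/2\pmod Q. \]
Let $h(a)=1$ if $a\bmod Q\ge Q/2$, and $h(a)=0$ otherwise. Since $h(a+Q/2)=1-h(a)$,
\begin{equation}\label{eq:xor}
y=h(A)\oplus h(-\widehat X).
\end{equation}
By Lemma~\ref{lem:degree}(i), the first bit is a polynomial in $\sigma$ over $\F_2$ of degree less than $2\sqrt m$. As $X$ runs from $0$ to $mw$, the integer $\widehat X$ runs from $0$ to $m$, so the second bit changes at most $\lceil2m/Q\rceil\le2\sqrt m+1$ times. By Lemma~\ref{lem:degree}(ii), it is the sign of an integer polynomial of degree $O(\sqrt m)$.

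\emph{Any other pair of places.} First add $q/8$ to $t_m$ modulo $q$, so that $\ip\sigma\bt/q\equiv y/2+1/8+e/q\pmod1$. For each prime $p$ among $v,v'$, let $Q_p$ be its power in $[4\sqrt m,4p\sqrt m)$. We split $\ip\sigma\bt/q$ into two shares $\theta$ and $\theta'$.
\begin{itemize}
\item For two primes $p$ and $p'$, round each $t_i/q$ to the nearest multiple of $1/(Q_pQ_{p'})$. By B\'ezout's identity, the result equals $\alpha_i/Q_p+\alpha'_i/Q_{p'}$ modulo $1$, with $0\le\alpha_i<Q_p$ and $0\le\alpha'_i<Q_{p'}$. Set $\theta=\ip\sigma\alpha/Q_p$ and $\theta'=\ip\sigma{\alpha'}/Q_{p'}$. The total rounding error is at most $m/(2Q_pQ_{p'})\le1/32$.
\item For a prime $p$ and $\infty$, write $Q_pt_i=q\alpha_i+\alpha'_i$ with $0\le\alpha'_i<q$. Set $\theta=\ip\sigma\alpha/Q_p$ and $\theta'=\ip\sigma{\alpha'}/(qQ_p)$. There is no rounding error.
\end{itemize}
In both cases $\theta+\theta'$ is within $1/32+1/n<1/8$ of $y/2+1/8$ modulo $1$. Define the \emph{quarter} of a real number by $\kappa(\theta)=\lfloor4\theta\rfloor\bmod4$. Then $\kappa(\theta+\theta')=2y$, and so
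\[ \kappa(\theta)+\kappa(\theta')\in\{2y,\,2y-1\}\pmod4. \]
Thus $y$ is a fixed function of the four binary digits of $\kappa(\theta)$ and $\kappa(\theta')$. For a share at a prime $p$, each digit is a $Q_p$-periodic function of the inner product, and Lemma~\ref{lem:degree}(i) applies. The real share lies in $[0,m/Q_p]$, so each of its digits changes at most $4m/Q_p\le\sqrt m$ times, and Lemma~\ref{lem:degree}(ii) applies with $R=mq$.

\emph{From polynomials to gates.} In every case we have at most two polynomials $\Pi$ per place, determined by $\bt$, of degree at most $D=O(\sqrt m)$. On $\{0,1\}^m$, M\"obius inversion gives
\[ \Pi(\sigma)=\sum_{\abs I\le D}x_I\prod_{i\in I}\sigma_i,\qquad x_I=\sum_{I'\subset I}(-1)^{\abs{I\setminus I'}}\,\Pi(\ind_{I'}). \]
Let $\Enc(\bt)$ list the coefficients $x_I$, each polynomial in its own coordinates at its own place. Let $\bw$ have entries $\prod_{i\in I}\sigma_i\in\{0,1\}$. The test on $\Pi(\sigma)$ is then the gate $\ip\bw\bx\ge0$ at $\infty$, or the complement of the gate $\ind_{\Z_p}(\ip\bw\bz/p)$ at $p$. The weights depend only on $\sigma$, and the input only on $\bt$. In the first case, negating the real polynomial absorbs the complement.

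Each polynomial has at most $(m+1)^D$ coefficients. The real ones are bounded by $(4mq)^D$, and those over $\F_p$ are represented in $\{0,\dots,p-1\}$. Padding with zeros, we may take $d=2^{\lceil C\sqrt n\log^{3/2}n\rceil}$ for a constant $C$ depending on $v,v'$. The formula for $x_I$ computes $\Enc$ in time polynomial in $d$.
\end{proof}

Both halves of the theorem now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Reduce $\bz$ modulo $p^B$, which does not change its label. Run Proposition~\ref{prop:norms} on $\varphi(\bz)$ with $H=kB$. Its hypotheses hold by Lemma~\ref{lem:lift}.

(ii) Suppose that a learner runs in time $T=\exp((\log d)^\gamma)$, and take $d$ from Proposition~\ref{prop:decrypt}. Since $1/2\le\gamma/2<c$, both $T$ and any fixed power of $d$ are at most $2^{n^c}$ for large $n$.

We are given a stream of pairs $(\ba,\beta)$, either LWE or uniform. For each pair, draw a uniform bit $y$. Let $\bt$ consist of the numbers $-2^ja_i\bmod q$, for $1\le i\le n$ and $0\le j<\log_2q$, followed by $\beta+yq/2\bmod q$. Produce the example $(\Enc(\bt),y)$. Run the learner on these examples for time $T$, and accept if it predicts the label of one fresh example.

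If the stream is uniform, $\bt$ is independent of $y$, and we accept with probability $1/2$. Suppose it is an LWE stream. Fix $\bs$, and let $\sigma$ list the binary digits of its entries, followed by $1$. Then $\ip\sigma\bt\equiv\beta-\ip\ba\bs+yq/2\equiv yq/2+e\pmod q$. Except with probability $2(T+1)\exp(-n/2)=o(1)$, equation \eqref{eq:cipher} holds for all the examples used. They are therefore within total variation distance $o(1)$ of independent examples labelled by $f_\sigma$, and we accept with probability at least $0.81-o(1)$. The advantage exceeds $1/4$, contradicting $\LWE(c)$.

The last assertion follows from (i) with $\Delta=k$, the conversion of online learners to PAC learners, and (ii) with $\gamma>1$.
\end{proof}

\begin{corollary}[One majority and one parity]\label{cor:xormaj}
Assume $\LWE(c)$ for some $c>1/2$. The functions
\[ \bx\longmapsto\mathrm{MAJ}(x_i:i\in I)\ \oplus\ \bigoplus_{i\in I'}x_i,\qquad I,I'\subset\{1,\dots,d\}, \]
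on $\{0,1\}^d$ are not PAC learnable in polynomial time.
\end{corollary}

\begin{proof}
In \eqref{eq:xor}, the first bit is the parity of a subset of the $2$-adic coordinates. The second is the sign of the sum of a subset of the real coordinates. This sum is non-zero, and each coordinate is an integer $x$ with $\abs x\le d$. Replace $x$ by a block of $2d$ bits, of which $d+x$ are ones. The sign becomes the majority of the selected blocks, and the dimension is at most $2d^2+d$. The proof of Theorem~\ref{thm:main}(ii) then applies.
\end{proof}

\begin{remark}[More primes, weaker assumption]
With $M$ fixed primes, take prime powers $Q_i=\Theta(m^{1/M})$ with product at least $16m$, and split $\ip\sigma\bt/q$ into $M$ shares as above. Locating each share modulo $1$ within $1/(8M)$ takes $\lceil\log_28M\rceil$ gates and determines $y$. Now $\log d=O(m^{1/M}\log m)$, so the same proof excludes time $\exp((\log d)^\gamma)$ for $1\le\gamma<Mc$. Hence $\LWE(c)$ for \emph{any} $c>0$ makes a constant number of gates hard at a constant number of primes.
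\end{remark}

\section{Architecture}\label{sec:architecture}

\subsection{Trainable layers}

A \emph{gated network} at $p$ is a map
\[ f\colon\Z_p^d\to\Z_p,\qquad f(\bz)=F_{g(G_1(\bz),\dots,G_k(\bz))}(\bz), \]
where $g\colon\{0,1\}^k\to\{1,\dots,L\}$ is an arbitrary router and the experts $F_1,\dots,F_L$ are polynomials. It has precision $B$ if its gates do and the coefficients of its experts lie in $p^{-B}\Z_p$. Its total degree is $\sum_j\deg G_j+\sum_\lambda\max(1,\deg F_\lambda)$.

\begin{proposition}[Regression]\label{prop:regression}
Let $1\le E\le B$ and $N'=\binom{d+1+\Delta}{\Delta}$. For gated networks of precision $B$ and total degree at most $\Delta$, a deterministic online algorithm learns $f\bmod p^E$ with at most $8(k+L)BN'$ mistakes. Its time per example is polynomial in $k$, $L$, $B$, $N'$ and $p$ (proof in Appendix~\ref{app:networks}).
\end{proposition}

A \emph{network of size $J$} has $J$ nonlinear units, arranged in any order and at any depth. Each unit is the product of two arguments or the indicator $\ind_{\Z_p}$ of one argument. Every argument, and the output, is an affine function of the input and of earlier units. The $p$-adic ReLU $u\,\ind_{\Z_p}(u)$ uses two units.

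\begin{corollary}\label{cor:layers}
Fix $p$. The following models can be learnt online, with total mistakes and time per example bounded as stated (proof in Appendix~\ref{app:networks}). In (i) and (iii), the outputs lie in $\Z_p$ and are learnt modulo $p^E$, for any $E\le B$.
\begin{enumerate}[label=(\roman*)]
\item \emph{Deep networks.} Networks of size $J$ with weights in $p^{-B}\Z_p$, with bound $B^{O(1)}(d+1)^{O(4^J)}$.
\item \emph{Real experts with a $p$-adic router.} Maps $(\bx,\bz)\mapsto\ip{\bw_{g(G_1(\bz),\dots,G_k(\bz))}}{\Psi(\bx)}$, with bound $B^{O(1)}(d+d')^{O(k+L)}$. Here the gates are affine of precision $B$, $\Psi$ is a known feature map into $\Z^{d'}$, and $\bw_1,\dots,\bw_L\in\Z^{d'}$. The labels are the exact outputs, of absolute value less than $p^B/2$.
\item \emph{Character experts.} Maps in which $k$ affine gates of precision $B$ choose among $L$ character networks of \citet{mihara}, of arbitrary width and with outer weights in $p^{-B}\Z_p$. The bound is $(d+1)^{O(k+LB)}$.
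\end{enumerate}
\end{corollary}

Item (ii) is the real branch of \citet{guigon}, with a learnt router and fixed-point hidden features. It cannot be extended from exact outputs to signs. Indeed, the classifier \eqref{eq:xor} is the sign of such a layer, with one $2$-adic gate and the two experts $\pm\ip\bw\bx$.

\subsection{Analysis}

For fixed $k$ and $B$, Theorem~\ref{thm:main}(i) learns $k$ affine gates from $O(d^k)$ examples. This exponent cannot be lowered, and two other features of the positive results are also forced.

\begin{proposition}[Limits at one prime]\label{prop:limits}
The following hold (proof in Appendix~\ref{app:limits}).
\begin{enumerate}[label=(\roman*)]
\item \emph{Width.} Assume $\LPN_p$, and fix $k$ and $0<\eta<k$. No polynomial-time algorithm PAC learns disjunctions of $k$ affine gates at $p$, of precision $1$, from $d^{k-\eta}$ examples.
\item \emph{Depth.} Assume $\LWE(c)$ for some $c>0$. Networks of size $J$ over $\Q_2$ cannot be PAC learnt in time $(dB)^{2^{o(J)}}$.
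\item \emph{Fourier gates.} Assume $\LWE(c)$ and let $\gamma<c$. Let $\{\cdot\}_2$ be the $2$-adic fractional part. The sign of $\cos(2\pi\{\ip\bw\bz\}_2)$, with $\bw\in2^{-B}\Z^d$ and $B=O(\log d)$, cannot be PAC learnt in time $\exp(d^\gamma)$.
\end{enumerate}
\end{proposition}

Item (iii) restates the decryption rule of \citet{regev}. We include it because it separates two designs of \citet{guigon} that are equally universal. Any fixed number of learnt ball gates at one prime is tractable, whereas one thresholded cosine gate with a learnt frequency is not.

\section{Discussion and Perspectives}

\paragraph{Scope.}
The algorithms assume that the labels come from a model in the class, and they return a pair of frames, not the hidden weights. This is why the NP-hardness results of \citet{miharanp} do not apply. For character experts, the bound is polynomial in $d$ at fixed precision but exponential in $B$. The lower bounds are conditional. They use learnt projections and specially built input distributions, and say nothing against fixed coordinate balls or benign data.

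\paragraph{Connection with Berkovich space.}
A frame defines the polydisc $\{\bw:\abs{\ip\bw{\bb_i}}_p\le r_i\text{ for all }i\}$, and hence a point of Berkovich affine $N$-space. The value of this point on the function $\bw\mapsto\ip\bw\bu$ is $\mu(\bu)$. A step of our algorithm adapts the axes to the current example and then reduces one radius. The search thus uses polydiscs in arbitrary coordinates, which the product of Berkovich lines of \citet{salazar} does not contain.

\paragraph{Toward the real place.}
The only finite set of places not covered by Theorem~\ref{thm:main} is $\{\infty\}$, which is the classical problem of learning functions of a few halfspaces. Our algorithm does not transfer, because real gates have no automatic margin. Our lower bound does not transfer either, because one of its two shares must be read by modular gates.

\appendix

\section{Polynomial representations}\label{app:degree}

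Both parts of Lemma~\ref{lem:degree} are classical.

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
(i) View $h$ as $\F_p$-valued, and let $\partial h(a)=h(a+1)-h(a)$. In characteristic $p$ we have $\partial^Qh(a)=h(a+Q)-h(a)=0$. Newton's formula gives
\[ h(a)=\sum_{j<Q}\partial^jh(0)\binom aj\qquad(a\in\N). \]
The integer $\binom{\ip\sigma\alpha}{j}$ is the coefficient of $Y^j$ in $\prod_i\big(1+\sigma_i((1+Y)^{\alpha_i}-1)\big)$. Each $\sigma_i$ multiplies a polynomial divisible by $Y$, so this coefficient is an integer polynomial in $\sigma$ of degree at most $j$.

(ii) Take $\Pi(\sigma)=\pm\prod_a(2\ip\sigma\alpha-2a-1)$, the product being over those $a\in\{0,\dots,R-1\}$ with $h(a)\ne h(a+1)$. Each factor is odd and at most $2R$ in absolute value. The product changes sign exactly where $h$ changes value, and we choose the overall sign to match $h(0)$.
\end{proof}

\section{From classifiers to networks}\label{app:networks}

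\begin{proof}[Proof of Proposition~\ref{prop:regression}]
On pairs $(\bz,t)$, add the $L$ gates $\ind_{\Z_p}\big(p^{-E}(t-F_\lambda(\bz))\big)$. The condition $t\equiv f(\bz)\pmod{p^E}$ is then a classifier with $k+L$ gates, precision $2B$ and total degree at most $\Delta$. We run the algorithm of Theorem~\ref{thm:main}(i) for this classifier.

Given $\bz$, look for $t\in\{0,\dots,p^E-1\}$ such that the current hypothesis accepts $(\bz,t)$. If there is one, predict it; if that prediction is wrong, $(\bz,t)$ is a misclassified negative example. If there is none, predict $0$; if that prediction is wrong, $(\bz,f(\bz)\bmod p^E)$ is a misclassified positive example. We pass this example to the algorithm. Every mistake thus causes a mistake of the classification algorithm, of which there are at most $8(k+L)BN'$.

It remains to search for $t$ efficiently. The coordinates of $\varphi(\bz,t)$ in the two frames are $2N'$ polynomials $c(t)\in\Q[t]$ of degree at most $\Delta$. Acceptance depends only on their absolute values. For $0\le a<p^j$, call the class $a+p^j\Z_p$ \emph{settled} if, for each non-zero $c$, the expansion $c(a+p^ju)=\sum_le_lu^l$ satisfies $\abs{e_l}_p<\abs{e_0}_p$ for all $l\ge1$. Acceptance is constant on a settled class.

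If $c(a+p^ju)$ has no root with $\abs u_p\le1$ in $\overline{\Q}_p$, it equals $e_0\prod_i(1-u/u_i)$ with all $\abs{u_i}_p>1$, and so satisfies these inequalities. Hence, for each unsettled class, some non-zero $c$ has a root in the disc $\abs{t-a}_p\le p^{-j}$ of $\overline{\Q}_p$. For fixed $j$ these discs are disjoint, so at most $2N'\Delta$ classes are unsettled.

Start from $j=0$. Test the representative $a$ of each class visited, and split each unsettled class with $j<E$ into its $p$ subclasses. This visits at most $1+2pN'\Delta E$ classes and finds an accepted $t$ if there is one.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:layers}]
We use $\binom{d+1+\Delta}{\Delta}\le(d+2)^\Delta$.

(i) Once the values of the earlier indicator units are fixed, each argument is a polynomial in $\bz$. By induction on the units, its degree is at most $2^J$ and its coefficients lie in $p^{-2^{J+1}B}\Z_p$. Introduce one gate for each indicator unit and each assignment of the earlier indicator units. These fewer than $2^J$ gates determine the true values of all indicator units, one after the other. Those values select one of at most $2^J$ polynomial outputs. This is a gated network of total degree at most $2\cdot4^J$.

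(ii) View $(\bz,\Psi(\bx))$ as a point of $\Z_p^{d+d'}$. The target is a gated network of total degree at most $k+L$, and its residue modulo $p^B$ determines its value.

(iii) A character network is a sum $\sum_iC_i\chi(\ip{\ba_i}{\bz}+b_i)$ with $\ba_i,b_i$ integral and $\chi(u)=\sum_{j\ge0}\binom uj(a-1)^j$ for some $a\in1+p\Z_p$. The terms with $j\ge2B$ contribute multiples of $p^B$, and $(a-1)^j/j!\in\Z_p$ for all $j$. So each expert agrees modulo $p^B$ with a polynomial of degree less than $2B$ and coefficients in $p^{-B}\Z_p$. The total degree is at most $k+2LB$.
\end{proof}

\section{Lower bounds at one prime}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(i) Choose $\delta<1$ with $k\delta>k-\eta$. Let $\ell=\lceil k\log_pn\rceil$ and $d=n+k\ell$, and draw uniform matrices $S_1,\dots,S_k\in\F_p^{\ell\times n}$. To generate an example, draw a uniform label $y$. If $y=0$, the input $(\ba,\bb_1,\dots,\bb_k)$ is uniform in $\F_p^d$. If $y=1$, then $\ba$ is uniform and $\bb_j=S_j\ba+\mathbf e_j$, with independent LPN noise of rate $n^{-\delta}$ in every entry.

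Let $f$ be the disjunction of the $k$ gates $\ind_{\Z_p^\ell}((\bb_j-S_j\ba)/p)$, with all entries lifted to integers. A positive example has $f=0$ with probability at most $(\ell n^{-\delta})^k$. A negative example has $f=1$ with probability at most $kp^{-\ell}\le kn^{-k}$. Both are $o(d^{-(k-\eta)})$. A learner using $d^{k-\eta}$ examples therefore predicts a fresh label with probability at least $0.81-o(1)$.

Now replace the $k\ell$ noisy entries of the positive examples by uniform ones, one position at a time. At the end the label is independent of the input, and the success probability is $1/2$. At a uniformly chosen step it therefore drops by $\Omega(1/\ell)$ on average. Each step can be simulated from an LPN challenge, by placing the challenge in that position and drawing the other secret rows ourselves. This contradicts $\LPN_p$.

(ii) and (iii) Use the distinguisher from the proof of Theorem~\ref{thm:main}(ii), with $\bt$ itself as the $2$-adic input. Then $d=m=O(n\log n)$, and we take $B=\log_2q$. Under \eqref{eq:cipher}, for large $n$, the number $\cos(2\pi\{\ip\sigma\bt/q\}_2)$ is negative exactly when $y=1$. This proves (iii).

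Moreover, $y$ is the leading binary digit of $u_0=\ip\sigma\bt+q/4$ modulo $q$. The binary digits $\beta_j$ of $u_0$ are computed by
\[ \beta_j=1-\ind_{\Z_2}\big(2^{-j-1}u_j\big),\qquad u_{j+1}=u_j-2^j\beta_j,\qquad0\le j<\log_2q. \]
This is a network of size $J=\log_2q=O(\log n)$, for which $(dB)^{2^{o(J)}}=2^{n^{o(1)}}$. This proves (ii).
\end{proof}

\section{Index of notation}\label{app:index}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$d$, $k$, $L$, $J$ & dimension; numbers of gates, experts and nonlinear units\\
$B$, $E$ & digits of precision of the weights and of the output\\
$\Delta$, $\varphi$, $N$ & total degree; vector of monomials and its length\\
$\nu_y$, $\mu_y$, $\rho$ & target norms; norms of the frames; the margin $p^{-1/2}$\\
$n$, $q$, $c$ & dimension, modulus and hardness exponent of LWE\\
$\sigma$, $\bt$, $m$ & binary secret; public vector; their common length\\
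$\theta$, $\theta'$, $\kappa$ & the two shares; the quarter of a share\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
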